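\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mpr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Optimal use of variance information for recovering two groups\\ in high-dimensional Gaussian panels}
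\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ individuals belong to two equally likely latent groups, and that each supplies an independent Gaussian estimate of its coefficient vector with a known covariance matrix of its own. The matrices need not commute, and an individual may carry no information on some coefficients. The difference between the group centers is unknown and is drawn from a Gaussian prior. We work in a high-dimensional regime where signal-to-noise ratios are bounded and each individual's information is spread over many coefficients. Under a connectivity condition, we determine the smallest asymptotically attainable proportion of misclassified individuals. Grouping better than chance is possible exactly when the largest eigenvalue of an explicit $n\times n$ matrix, built from the covariances, exceeds one in the limit. A variance-weighted spectral method succeeds throughout this range, and we find its exact error rate. A fixed number of refinement steps brings that rate arbitrarily close to the optimum.
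\end{abstract}

\section{Introduction}

Latent groups give a parsimonious description of heterogeneity in panel data. Individuals in one group share a coefficient vector, and the memberships have to be learned. The individuals are rarely equally informative: they are observed in different periods, have different covariates, and have errors with different serial correlation. Each individual estimate therefore comes with its own covariance matrix. We ask how these matrices should be used, and how accurate a grouping they permit.

Two lines of work bear on this question. The first is the econometric literature, which groups individuals by iterated refitting \citep{LN,BM} or by penalization \citep{SSP}. Its guarantees mostly concern separations large enough for all memberships to be recovered, or almost all of them \citep{DO}. \citet{YGV} drew attention to the variances. For two nearby \emph{known} centers, they show that comparing an estimate with the centers in the metric of its own covariance is asymptotically at least as accurate as comparing losses. They then propose a spectral method with pairwise variance weights and give sufficient conditions for perfect recovery. They point out that their local analysis does not cover estimated centers. They also note the lack of necessary and sufficient conditions for spectral clustering to succeed and of sharp expansions for the proportion of correctly grouped units, and they list highly unbalanced panels as an open problem.

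The second line gives sharp answers for high-dimensional matrix models with structured noise. For identity covariances the spectral threshold is that of \citet{BBP}. The optimal error was predicted by \citet{Les} and established by \citet{Mio}, and \citet{MV} analyze message passing from a spectral start. \citet{Hong} find optimal weights when each covariance is a multiple of the identity. For independent noise entries with unequal variances, information limits are due to \citet{BR}, \citet{GKKZ} and \citet{DK}. In that setting \citet{PKK} proposed a spectral method whose transition was proved for block profiles by \citet{MKK} and \citet{BCSH}. \citet{YSL} treat multi-view models.

The closest work is \citet{ZM}, who allow a Kronecker product covariance. For independent individuals this means that all covariance matrices are proportional. They compute the optimal mean squared error for Gaussian priors, and their spectral estimator reaches the threshold under an additional spectral gap condition. In all these models one common change of coordinates makes the noise entries independent. No such change exists for general individual-specific covariances.

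The present paper solves the two-group problem for such covariances. The estimates are Gaussian, the difference between the centers has a Gaussian prior, and the dimension is large enough for the cost of learning the centers to matter. Under the boundedness, spreading and connectivity conditions of Section~\ref{sec:theory}, we obtain three results.
\begin{enumerate}
\item The optimal misclassification rate is given by a fixed point equation in the covariance matrices. It stays below $1/2$ exactly when the largest eigenvalue of the matrix $K$ in~\eqref{eq:K} exceeds one in the limit.
\item A spectral method with a new choice of variance weights beats chance whenever any method does. Its misclassification rate is given by a second fixed point equation.
\item A message passing refinement approaches the optimal rate geometrically in the number of steps.
\end{enumerate}
The covariances need not commute or fall into finitely many types, and some individuals may be arbitrarily noisy. Our similarity matrix differs from that of \citet{YGV}, whose algorithm we do not analyze.

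Section~\ref{sec:setting} introduces the model, the algorithms and two examples. Section~\ref{sec:theory} states the results and Section~\ref{sec:conclusion} concludes. The proofs are in the supplementary material, Section~\ref{sec:proofs}.

\section{Setting and proposed methodology}\label{sec:setting}

\subsection{General setting}

The labels $z_1,\dots,z_n$ are independent and uniform on $\{-1,1\}$. Individual $i$ has coefficient vector
\[
\beta_i=b+z_i\mu\in\R^p,\qquad \mu\sim N(0,\Gamma),
\]
where $\mu$ is independent of the labels and $\Gamma$ is positive definite. Given the coefficients, we observe independent estimates $\hat\beta_i\sim N(\beta_i,\Lambda_i^{-1})$ with known precision matrices $\Lambda_i\ne0$. Only the vectors $\Lambda_i\hat\beta_i\sim N(\Lambda_i\beta_i,\Lambda_i)$ will be used, so $\Lambda_i$ may be singular. Write $\Lambda=\sum_i\Lambda_i$. Until Section~\ref{sec:unknown}, the midpoint $b$ and the matrix $\Gamma$ are known. All quantities may depend on $n$.

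Put $L_i=\Gamma^{1/2}\Lambda_i\Gamma^{1/2}$ and $u=\Gamma^{-1/2}\mu$. The data are equivalent to the $n\times p$ matrix $S$ with rows $S_i^\top$, where
\begin{equation}\label{eq:model}
S_i=\Gamma^{1/2}\Lambda_i(\hat\beta_i-b)=z_iL_iu+L_i^{1/2}w_i
\end{equation}
and $u,w_1,\dots,w_n$ are independent $N(0,I_p)$ vectors. Define
\begin{equation}\label{eq:K}
a_i=\tr L_i,\qquad K_{ij}=\tr(L_iL_j),\qquad \rho=\lambda_{\max}(K).
\end{equation}
Thus $a_i=\E[\mu^\top\Lambda_i\mu]$ is the signal-to-noise ratio of individual $i$, and $K_{ij}$ measures how far $i$ and $j$ are informative about the same directions. For $x\in\R^n$ let $L(x)=\sum_ix_iL_i$, and let $L=L(\one)$. Products, functions and inequalities of vectors in $\R^n$ are understood entrywise. The error of a grouping $\hat z\in\{-1,1\}^n$ is
\[
\err(\hat z)=\min_{\sigma=\pm1}\frac1n\#\{i:\hat z_i\ne\sigma z_i\}.
\]

\subsection{From known to unknown centers}

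With known centers, the weighted rule of \citet{YGV} misclassifies individual $i$ with probability $\Phi(-(\mu^\top\Lambda_i\mu)^{1/2})$. In our regime this is close to $\Phi(-\sqrt{a_i})$. With unknown centers only a part of $a_i$ is usable. For $q\in[0,\infty)^n$ set
\begin{gather*}
M(q)=(I+L(q))^{-1},\qquad Q(q)=I-M(q),\\
s_i(q)=\tr(L_iQ(q)),\qquad \cR(q)=\frac1n\sum_{i=1}^n\Phi\big(-\sqrt{s_i(q)}\big).
\end{gather*}
The intuition is as follows. If label $j$ is known with squared correlation $q_j$, then individual $j$ contributes precision $q_jL_j$ about $u$. The explained part of the covariance of $u$ is then $Q(q)$, and individual $i$ is classified with signal-to-noise ratio $s_i(q)\le a_i$. This ratio in turn determines $q_i$.

With $Z\sim N(0,1)$, let $\psi(s)=\E\tanh(s+\sqrt sZ)$ and $\psi_0(s)=s/(1+s)$. These are the squared correlations achieved by the best estimator and the best linear estimator of a sign at signal-to-noise ratio $s$. Define $q^*$ and $r$ as the largest solutions in $[0,1]^n$ of
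\begin{equation}\label{eq:fixed}
q^*=\psi(s(q^*)),\qquad r=\psi_0(s(r)).
\end{equation}
Both maps are continuous and increasing, so the largest solutions exist and are the limits of iteration from $\one$.

\subsection{Proposed methodology}

\begin{algo}[Spectral clustering]\label{alg:spec}\leavevmode
\begin{enumerate}
\item Compute the similarity matrix $A=S(I+L)^{-1}S^\top$, that is,
\[
A_{ij}=(\hat\beta_i-b)^\top\Lambda_i(\Gamma^{-1}+\Lambda)^{-1}\Lambda_j(\hat\beta_j-b).
\]
\item With $D=\diag(1+a_i)$, compute a unit eigenvector $\hat y$ for the largest eigenvalue of $H=D^{-1/2}AD^{-1/2}$.
\item Return $\hat z^{\rm sp}=\sign(\hat y)$.
\end{enumerate}
\end{algo}

Each estimate is weighted by its own precision, and the weighted estimates are compared in a metric determined by the whole panel. When the $\Lambda_i$ are proportional, this reduces to the preprocessing of \citet{ZM} for independent rows.

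\begin{algo}[Refinement]\label{alg:amp}\leavevmode
\begin{enumerate}
\item Let $\nu=\sum_i(1+a_i)r_i$, $\hat g=\sqrt\nu\,D^{-1/2}\hat y$ and $\hat m=(I+L)^{-1}S^\top\hat g$. Set $q^0=r$, $g^{-1}=\hat g$ and $m^0=\hat m$.
\item For $t=0,1,\dots$, take $f^t=\tanh$ and $q^{t+1}=\psi(s(q^t))$, and compute
\begin{equation}\label{eq:amp}
\begin{aligned}
x^t&=Sm^t-(a-s(q^t))\,g^{t-1},\qquad g^t=f^t(x^t),\\
m^{t+1}&=M(q^{t+1})\big\{S^\top g^t-L(\one-q^{t+1})m^t\big\}.
\end{aligned}
\end{equation}
\item After $t$ steps return $\hat z^t=\sign(x^t)$.
\end{enumerate}
\end{algo}

This is an approximate message passing iteration in the sense of \citet{BayM}. It alternates between soft labels $g^t$ and an estimate $m^t$ of $u$. The subtracted terms prevent an individual's noise from confirming its own label.

\subsection{Examples}

\begin{example}[Many grouped slopes]\label{ex:slopes}
Let $Y_{it}=\alpha_i+x_{it}^\top\beta_i+e_{it}$ with fixed covariates. The errors are Gaussian, independent across $i$, and have known serial covariance. Differencing out $\alpha_i$ and applying generalized least squares gives the setting above. The matrix $\Lambda_i$ depends on the covariates, panel length and error covariance of individual $i$.
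\end{example}

\begin{example}[Grouped time effects in an unbalanced panel]\label{ex:time}
Let $Y_{it}=b_t+z_i\mu_t+e_{it}$, as in \citet{BM}, be observed for $t\in O_i\subset\{1,\dots,p\}$, with errors as in Example~\ref{ex:slopes}. Then $\Lambda_i$ is the inverse error covariance on $O_i$, padded with zeros. If $\Gamma=\gamma I$ and the errors are serially independent with variances $\sigma_i^2$, then
\[
K_{ij}=\frac{\gamma^2\,|O_i\cap O_j|}{\sigma_i^2\sigma_j^2}.
\]
With serial correlation the $\Lambda_i$ generally do not commute.
\end{example}

\section{Theoretical analysis}\label{sec:theory}

\subsection{The threshold and the exact error rates}

Limits are taken as $n\to\infty$, and $\|\cdot\|$ is the operator norm.

\begin{assumption}\label{as:size}
There is a constant $C_0$ with $\max_ia_i\le C_0$ and $\|L\|\le C_0$. Moreover $\delta:=\max_i\|L_i\|$ satisfies $\delta\log^3(n+p)\to0$.
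\end{assumption}

The bound on $a_i$ is the local regime, in which no label can be learned perfectly. The bound on $\|L\|$ says the same of every direction of $\mu$. The condition on $\delta$ says that a single individual reveals little about any single direction.

\begin{theorem}\label{th:lower}
Under Assumption~\ref{as:size}, every possibly randomized procedure satisfies
\[
\E\,\err(\hat z)\ge \cR(q^*)-o(1).
\]
If $\limsup\rho\le1$, then $\cR(q^*)\to1/2$.
\end{theorem}

The bound cannot always be attained. If two parts of the panel are informative about orthogonal subspaces of $u$, their labels cannot be aligned. We therefore require individuals to be linked by short chains of overlapping information.

\begin{assumption}\label{as:conn}
There are a fixed integer $\ell\geq1$ and a constant $c_0>0$ such that $c_0a_ia_j\le n(K^\ell)_{ij}\le C_0$ for all $i,j$.
\end{assumption}

\begin{theorem}\label{th:spec}
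Let Assumptions~\ref{as:size} and~\ref{as:conn} hold and let $\liminf\rho>1$. There is $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] The two largest eigenvalues of $H$ satisfy $\lambda_1(H)=1+o_\mpr(1)$ and $\mpr(\lambda_2(H)\le1-c)\to1$.
\item[(ii)] $\err(\hat z^{\rm sp})=\cR(r)+o_\mpr(1)$, and $\cR(r)\le1/2-c$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:amp}
Under the conditions of Theorem~\ref{th:spec}, there are $c,C>0$ such that for every fixed $t$
\[
\err(\hat z^t)=\cR(q^t)+o_\mpr(1),\qquad 0\le\cR(q^t)-\cR(q^*)\le Ce^{-ct}\quad\text{for large }n.
\]
\end{theorem}

Passing to subsequences along which $\rho$ converges gives the main conclusion.

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:size} and~\ref{as:conn},
\[
\inf_{\hat z}\E\,\err(\hat z)=\cR(q^*)+o(1).
\]
If $\rho\to\rho_\infty$, the following are equivalent: (a) some procedure has $\limsup\E\,\err<1/2$; (b) Algorithm~\ref{alg:spec} has this property; (c) $\rho_\infty>1$.
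\end{corollary}

\begin{remark}
We always have $\rho\ge\one^\top K\one/n=\tr(L^2)/n$. The right side is the value of $\rho$ for the balanced panel $L_i=L/n$. So, for a given pooled precision, the balanced panel needs the largest signal before grouping becomes possible. For instance, $L_i=(a_i/p)I$ gives $\rho=\sum_ia_i^2/p$, against $(\sum_ia_i)^2/(np)$ for its balanced version.
\end{remark}

\begin{remark}
The overlaps in this model cannot be summarized by finitely many numbers, and the noise is not rotationally invariant. Three arguments deal with this. The lower bound uses a covariance inequality of the type of \citet{WW}, with a test vector built from the posterior means of the labels. The spectral gap rests on a Perron--Frobenius inequality for a matrix whose entries may be negative (Lemma~\ref{lem:super}(iii)). The correction term in~\eqref{eq:amp} is identified by a duality argument (Lemma~\ref{lem:se}, Step~2).

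Other ideas are borrowed. We locate the spectrum through Lehner's formula, following \citet{BCSH}. We approximate an eigenvector by an artificial message passing run, following \citet{MoV} and \citet{ZM}. Concavity of $\psi$ was exploited by \citet{DAM}, and leave-one-out descriptions of message passing for independent entries are due to \citet{BHX}.
\end{remark}

\subsection{Unknown midpoint and unknown signal strength}\label{sec:unknown}

If $b$ is unknown, replace it by
\[
\tilde b=\Lambda^{-1}\sum_i\Lambda_i\hat\beta_i+\zeta,
\]
where $\zeta\sim N(0,\Lambda^{-1})$ is drawn independently of the data. If $\Gamma=\gamma\Gamma_0$ with only $\Gamma_0$ known, let $H(\gamma')$ be the matrix $H$ computed with $\gamma'\Gamma_0$. Given an upper bound $\gamma_+$, replace $\gamma$ by
\[
\hat\gamma=\sup\{\gamma'\in(0,\gamma_+]:\lambda_1(H(\gamma'))\ge1\},
\]
with $\hat\gamma=\gamma_+$ if the set is empty.

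\begin{theorem}\label{th:adapt}
Let the conditions of Theorem~\ref{th:spec} hold. If $\tilde b$ is used, assume that $\lambda_{\min}(L)$ is bounded away from zero. If $\hat\gamma$ is used, assume that $1\le\gamma_+/\gamma=O(1)$; then $\hat\gamma/\gamma\to1$ in probability. With either or both replacements, the conclusions of Theorems~\ref{th:spec} and~\ref{th:amp} remain valid.
\end{theorem}

For example, $\Gamma_0=\Lambda^{-1}$ means that the direction of $\mu$ is uniform in the metric of the pooled precision. Then $L=\gamma I$, and the algorithms need only the estimates, their precisions and $\gamma_+$.

\subsection{Verification of the conditions in the examples}

In Example~\ref{ex:slopes}, suppose that $p\asymp n$ and that the $a_i$ and the condition numbers of the $L_i$ are bounded. Then $\|L\|=O(1)$, $\delta=O(1/n)$ and $K_{ij}\asymp a_ia_j/n$. Both assumptions hold with $\ell=1$. The eigenvectors of the $L_i$ are unrestricted, and no lower bound on the $a_i$ is needed.

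In Example~\ref{ex:time}, take $p\asymp n$ and $\Gamma=\gamma I$ with $\gamma\asymp1/p$. Let the $O_i$ be windows covering a fixed fraction of the periods, with equally spaced starting dates. Let the error covariances have eigenvalues bounded away from zero and infinity. Then $a_i\asymp1$, $\delta\asymp1/n$ and $K_{ij}\asymp|O_i\cap O_j|/p^2$. Hence $(K^\ell)_{ij}\asymp1/n$ for a large enough fixed $\ell$, and both assumptions hold. Most pairs of individuals may have no period in common.

\section{Conclusion}\label{sec:conclusion}

For two groups in a high-dimensional Gaussian panel satisfying Assumptions~\ref{as:size} and~\ref{as:conn}, the covariance matrices and the prior determine whether grouping is possible, through $\rho$, and how accurate it can be, through $q^*$. A spectral method reaches the first limit and its refinement approaches the second.

The results do not cover more than two groups, unequal group probabilities, dependence across individuals, or estimated covariance matrices. They use the shape of the Gaussian prior on $\mu$. They also assume exactly Gaussian estimates, so an application to nonlinear panel models would need a high-dimensional normal approximation.

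\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Notation and Gaussian tools}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The positive constants $c,C$ do not depend on $n$, which is taken large. Assumption~\ref{as:size} is in force throughout. It gives
\begin{equation}\label{eq:basic}
\sum_i|L_i^{1/2}v|^2\le C_0|v|^2,\quad \Big|\sum_iL_i^{1/2}v_i\Big|^2\le C_0\sum_i|v_i|^2,\quad \sum_i|\tr(L_iX)|\le C_0\|X\|_*.
\end{equation}
The second bound is the adjoint of the first. The third holds because $\|L(x)\|\le C_0$ for every sign vector $x$.

The symbols $\nabla_i$ and $\partial_i$ denote the gradient and Jacobian in $w_i$, and $\partial_w$ is the Jacobian in $(w_1,\dots,w_n)$. The operator $\E_i$ integrates over $w_i$ only. We use the Gaussian Poincar\'e inequality, and the following consequence of integration by parts. If $w$ is standard Gaussian and $U,V$ are square integrable vector fields with square integrable weak derivatives, then
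\begin{equation}\label{eq:div}
\E\big[(w^\top U-\tr\partial U)(w^\top V-\tr\partial V)\big]=\E\,U^\top V+\E\tr(\partial U\,\partial V).
\end{equation}
For a random vector $g\in\R^n$ define
\[
\cW(g)=\sum_iL_i^{1/2}(g_iw_i-\nabla_ig_i)\in\R^p.
\]

\begin{lemma}\label{lem:gauss}
Let $g,h,F,T_i$ be square integrable with square integrable derivatives in $w_1,\dots,w_n$.
\begin{enumerate}
\item[(i)] The integral of $\cW(g)$ over $w_1,\dots,w_n$ is zero, and $\E\,\cW(g)^\top F=\sum_i\E[g_i\tr(L_i^{1/2}\partial_iF)]$.
\item[(ii)] $\big\|\E\,\cW(g)\cW(h)^\top-L(\E[gh])\big\|_*\le\delta\,\big(\E\|\partial_wg\|_F^2\;\E\|\partial_wh\|_F^2\big)^{1/2}$.
\item[(iii)] If $\E_iT_i=0$ for every $i$, then $\E|\sum_iT_i|^2\le\sum_i\E\|\partial_wT_i\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is integration by parts. By~\eqref{eq:div}, the matrix in (ii) equals $\sum_{i,j}\E[(L_i^{1/2}\nabla_ih_j)(L_j^{1/2}\nabla_jg_i)^\top]$, and Cauchy--Schwarz gives the bound. For (iii), the operators $\Delta_j=I-\E_j$ are commuting orthogonal projections and $T_i=\Delta_iT_i$. Hence $\E\,T_i^\top T_j=\E(\Delta_jT_i)^\top(\Delta_iT_j)$. The sum over $i,j$ is at most $\sum_{i,j}\E|\Delta_jT_i|^2$. Apply the Poincar\'e inequality in $w_j$.
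\end{proof}

We also use Theorem~2.1 of \citet{BBH}, combined with the formula of \citet{Leh} in the form (1.6) of \citet{BCSH}. Let $X$ be a symmetric $d\times d$ matrix with jointly Gaussian entries. Put $\tilde X=X-\E X$ and $\sigma^2=\|\E\tilde X^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries. For every deterministic $G\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:free}
\lambda_{\max}(X)\le\lambda_{\max}\big(\E X+G^{-1}+\E[\tilde XG\tilde X]\big)+C\big\{(v\sigma)^{1/2}(\log d)^{3/4}+vt\big\},
\end{equation}
where $C$ is universal.

\subsection{The fixed point equations}

The map $X\mapsto I-(I+X)^{-1}$ is operator increasing and concave. So each $s_i$ is increasing and concave, with $s(0)=0$. The Jacobian of $s$ is
\[
J(q)_{ij}=\tr\big(L_iM(q)L_jM(q)\big).
\]
It is symmetric with nonnegative entries, its $i$th row sum is at most $C_0a_i$, and $J(0)=K$.

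Let $\xi$ have characteristic function $\sech$, so that $\E\xi^2=1$. A Gaussian change of measure gives $\E\tanh^2(s+\sqrt sZ)=\psi(s)$ and
\[
1-\psi(s)=e^{-s/2}\,\E\sech(\sqrt sZ)=\E\,e^{-s(1+\xi^2)/2}.
\]
Thus $0<\psi'\le\psi'(0)=1$, $\psi$ is concave, and $\psi''\le-c$ on $[0,C_0]$. Also $\psi\ge\psi_0$, because $1-\psi$ and $1-\psi_0$ are the smallest mean squared errors of arbitrary and of linear estimators of a sign.

We use repeatedly that $q\le\psi(s(q))$ implies $q\le q^*$, since the iterates from $q$ increase to a fixed point. The same holds for $\psi_0$ and $r$. In particular $r\le q^*$.

\begin{lemma}\label{lem:stable}
(i) Let $q\in[0,1]^n$ satisfy $q\le\psi(s(q))+\epsilon$, where $\epsilon\ge0$ and $\sum_i\epsilon_i=o(n)$. Then $\sum_i(q_i-q_i^*)_+=o(n)$.

(ii) $\sum_i(q_i^*)^3\le Cn(\rho-1)_+$.
\end{lemma}

\begin{proof}
(i) Let $J=J(q^*)$ and $P=\diag\psi'(s(q^*))$. We claim that $J\preceq P^{-1}$. Otherwise $PJ$ has an eigenvector $v\ge0$ with eigenvalue larger than one. For small $\eta>0$ we then have $\psi(s(q^*+\eta v))\ge q^*+\eta v$, by Taylor expansion where $v_i>0$ and by monotonicity where $v_i=0$. This contradicts the maximality of $q^*$.

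Replacing $q$ by $\max(q,q^*)$ preserves the hypothesis, so assume $q\ge q^*$. Put $h=s(q)-s(q^*)$ and $d=\psi(s(q))-q^*$. Then $0\le d\le h$ and $q-q^*\le d+\epsilon$. Strong concavity of $\psi$ and concavity of $s$ give
\[
d+cd^2\le Ph\le PJ(d+\epsilon).
\]
Multiply by $d^\top P^{-1}$ and use the claim. This gives $c\sum_id_i^3\le d^\top J\epsilon\le C\sum_i\epsilon_i$, so $\sum_id_i=o(n)$.

(ii) Similarly $q^*+c(q^*)^2\le s(q^*)\le Kq^*$. Take the inner product with $q^*$.
\end{proof}

For a symmetric $p\times p$ matrix $X$ let $K^X_{ij}=\tr(L_iXL_j)$. This matrix is symmetric, but its entries can be negative even if $X\succ0$. By~\eqref{eq:basic},
\begin{equation}\label{eq:KX}
\max_i\sum_j|K^X_{ij}|\le C_0^2\|X\|,\qquad\max_{i,j}|K^X_{ij}|\le C_0\delta\|X\|.
\end{equation}

\begin{lemma}\label{lem:super}
Under the conditions of Theorem~\ref{th:spec}:
\begin{enumerate}
\item[(i)] $\sum_ia_i^2\ge cn$, and $ca\le q\le s(q)\le a$ for $q\in\{r,q^*\}$.
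\item[(ii)] For $q\in\{r,q^*\}$ and $\theta\in[0,1]$, we have $J(q)q\le(1-c)s(q)$ and $s(\theta q)\ge\theta\{1+c(1-\theta)\}s(q)$.
\item[(iii)] With $e=r/|r|$, the matrix $N=\diag(1/(1-r_i))-K^{M(r)}$ satisfies $N\succeq c(I-ee^\top)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Kv=\rho v$ with $v\ge0$ and $|v|^2=n$. Note that $1<\rho\le C_0^2$. The upper bound in Assumption~\ref{as:conn} gives $v\le K^\ell v\le C\one$. Then $v\le Kv\le Ca$, so $|a|^2\ge cn$ and $a^\top v\ge cn$. The lower bound in Assumption~\ref{as:conn} now gives $v\ge ca$.

For $\theta>0$ we have $s(\theta v)\ge\theta\rho v/(1+C\theta)$, and so $\psi_0(s(\theta v))\ge\theta\rho v/(1+C'\theta)$. This is at least $\theta v$ for a small constant $\theta$. Hence $q^*\ge r\ge\theta v\ge ca$. The other inequalities follow from $\psi_0(s)\le\psi(s)\le s$.

(ii) Write $Q=Q(q)$. Cauchy--Schwarz and (i) give $\tr(L_iQ^2)\ge s_i(q)^2/a_i\ge cs_i(q)$. Now use
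\[
(J(q)q)_i=\tr\big(L_i(Q-Q^2)\big),\qquad Q(\theta q)=\theta Q\{I-(1-\theta)Q\}^{-1}\succeq\theta\{Q+(1-\theta)Q^2\}.
\]

(iii) Work on the range of $L$, where $V=L(r)$ is invertible. Fix $x\in\R^n$ and put $X=L(x)$ and $X_2=L(x^2/r)$. For a function $k$ define
\[
\mathcal E(k)=\tr\big(X_2k(V)\big)-\tr\big(Xk(V)V^{-1}X\big).
\]
Since $1/(1-r_i)=s_i(r)/r_i$, we have $x^\top Nx=\mathcal E(\psi_0)$. Next,
\[
\begin{pmatrix}X_2&X\\X&V\end{pmatrix}=\sum_i\begin{pmatrix}x_i^2/r_i&x_i\\x_i&r_i\end{pmatrix}\otimes L_i\succeq0,
\]
so $X_2\succeq XV^{-1}X$. Take an eigenbasis of $V$, with eigenvalues $\alpha_j\in(0,C_0]$. If $k$ is nonnegative and nondecreasing on $[0,C_0]$, it follows that
\[
\mathcal E(k)\ge\frac12\sum_{j,l}X_{jl}^2\,\{k(\alpha_j)-k(\alpha_l)\}\Big(\frac1{\alpha_l}-\frac1{\alpha_j}\Big)\ge0.
\]
Apply this to $k(\alpha)=\psi_0(\alpha)-\alpha/(1+C_0)^2$. With $y=x/r$, and using $r\asymp v$,
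\[
x^\top Nx\ge c\,\mathcal E(\mathrm{id})=\frac c2\sum_{i,j}K_{ij}r_ir_j(y_i-y_j)^2\ge c'\,(vy)^\top(\rho I-K)(vy).
\]
For a small constant $c_1$, the matrix $K^\ell-c_1vv^\top/n$ has nonnegative entries and the positive eigenvector $v$. Its spectral radius is therefore $\rho^\ell-c_1$. So the eigenvalues of $K$ on $v^\perp$ are at most $\rho-c$, and
\[
x^\top Nx\ge c\min_{\theta}|vy-\theta v|^2\ge c'\min_\theta|x-\theta r|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

We first give the procedure slightly more data. We then bound what can be known about $u$ in terms of what is known about the labels, and conversely.

\medskip\noindent\textbf{Step 1:} \textit{An enlarged experiment.}
Reveal the labels in a uniformly random set $\mathcal I$ of size $\lceil\sqrt n\rceil$, and flip $\hat z$ if it disagrees with most of them. Call the result $\tilde z$. Its fraction of errors exceeds $\err(\hat z)$ by at most the absolute difference between the averages of $\hat z_iz_i$ over $\mathcal I$ and over all $i$. So there is a deterministic set $\mathcal I$ of this size with
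\begin{equation}\label{eq:signfix}
\frac1n\sum_i\mpr(\tilde z_i\ne z_i)\le\E\,\err(\hat z)+n^{-1/4}.
\end{equation}
For $\tau\in[1,1+\sqrt\delta]$ and $\kappa\in[0,\sqrt\delta]$, let $Y$ consist of the labels in $\mathcal I$ and
\[
y_0=\sqrt\kappa\,u+w_0,\qquad y_i=\sqrt\tau\,z_iL_i^{1/2}u+w_i\quad(1\le i\le n),
\]
where $w_0$ is a new standard Gaussian vector. The original data can be simulated from $Y$, so $\tilde z$ is a randomized function of $Y$. Let $Y_{-i}$ omit $y_i$. Define
\[
g_i=\E[z_i|Y],\quad q_i=\E g_i^2,\quad m=\E[u|Y],\quad m_{-i}=\E[u|Y_{-i}],\quad C_i=\Cov(u|Y_{-i}).
\]
The posterior of $u$ is a finite Gaussian mixture, so $g$ and $m$ are smooth with derivatives of polynomial growth.

If the observations include a Gaussian channel $\sqrt t\,X+w$, the innovations form of the filtering equation gives
\[
\frac{d}{dt}\E\big|\E[V|Y]\big|^2=\E\|\Cov(V,X|Y)\|_F^2,
\]
while the Jacobian of $\E[V|Y]$ in $w$ is $\sqrt t\Cov(V,X|Y)$. Therefore
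\[
\E\|\partial_wg\|_F^2=\tau\frac{\partial}{\partial\tau}\sum_iq_i,\qquad
\epsilon_i:=\E\tr(L_iC_iL_iC_i)\le\delta\frac{\partial}{\partial\kappa}\E\,m_{-i}^\top L_im_{-i}.
\]
The differentiated quantities lie in $[0,n]$ and $[0,C_0]$. By averaging over $(\tau,\kappa)$, we can fix a pair for which
\begin{equation}\label{eq:goodpair}
\delta\,\E\|\partial_wg\|_F^2+\sum_i\epsilon_i\le Cn\sqrt\delta.
\end{equation}

\medskip\noindent\textbf{Step 2:} \textit{Information about the centers.}
Let $\xi=\sqrt\tau\,\cW(g)+\sqrt\kappa\,w_0$. For a scalar function $F(Y)$ with derivatives of polynomial growth, integration by parts in $u$ gives
\[
\E[uF]=\E\Big[\sqrt\tau\sum_iz_iL_i^{1/2}\nabla_iF+\sqrt\kappa\,\nabla_0F\Big].
\]
Each $\nabla_iF$ is a function of $Y$, so $z_i$ can be replaced by $g_i$. Integration by parts in the $w_i$ then shows that the right side is $\E[\xi F]$. In particular $\E[(u-\xi)m^\top]=0$. Also $\E[\xi|u]=0$. Hence
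\[
\E[(u-\xi)(u-m)^\top]=I,\qquad\E[(u-\xi)(u-\xi)^\top]=I+\E\xi\xi^\top.
\]
The matrix Cauchy--Schwarz inequality gives $\E(u-m)(u-m)^\top\succeq(I+\E\xi\xi^\top)^{-1}$, that is,
\[
\E\,mm^\top\preceq I-(I+\E\xi\xi^\top)^{-1}.
\]
By Lemma~\ref{lem:gauss} and~\eqref{eq:goodpair}, $\E\xi\xi^\top-L(q)$ is the sum of $(\tau-1)L(q)+\kappa I$ and a matrix of nuclear norm $O(n\sqrt\delta)$. The first part has operator norm $O(\sqrt\delta)$. Put $\bar s_i=\tau\,\E\,m^\top L_im$. The resolvent identity and~\eqref{eq:basic} give
\begin{equation}\label{eq:uside}
\sum_i(\bar s_i-s_i(q))_+\le Cn\sqrt\delta.
\end{equation}

\medskip\noindent\textbf{Step 3:} \textit{Information about one label.}
Let $i\notin\mathcal I$, so that $z_i$ is independent of $(u,Y_{-i})$. Put $d=u-m_{-i}$, let $d'$ be a conditionally independent copy given $Y_{-i}$, and let $V=\tau d^\top L_id'$. Given $Y_{-i}$, the $\chi^2$ divergence of $\sqrt\tau L_i^{1/2}d+w_i$ from $N(0,I)$ is $\E[e^V|Y_{-i}]-1$.

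We have $\E V^2=\tau^2\epsilon_i$. Cauchy--Schwarz and Jensen give $\E e^{2|V|}\le\E\exp(16u^\top L_iu)\le C$. Since $e^V-1\le|V|e^{|V|}$, the expected divergence is at most $C\sqrt{\epsilon_i}$. So the law of $(z_i,Y)$ is within $C\epsilon_i^{1/4}$ in total variation of the law obtained by setting
\[
y_i=\sqrt\tau\,z_iL_i^{1/2}m_{-i}+w_i.
\]
Let $\sigma_i=\tau m_{-i}^\top L_im_{-i}$. Under the new law, the smallest error probability for $z_i$ is $\E\Phi(-\sqrt{\sigma_i})$, and the smallest mean squared error is $1-\E\psi(\sigma_i)$. Both are Bayes risks for bounded losses. Further, $\E\sigma_i\le\bar s_i$, and both $\Phi(-\sqrt s)$ and $1-\psi(s)$ are convex and decreasing. Therefore
\begin{equation}\label{eq:zside}
\mpr(\tilde z_i\ne z_i)\ge\Phi(-\sqrt{\bar s_i})-C\epsilon_i^{1/4},\qquad q_i\le\psi(\bar s_i)+C\epsilon_i^{1/4}.
\end{equation}

\medskip\noindent\textbf{Step 4:} \textit{Conclusion.}
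By~\eqref{eq:goodpair}--\eqref{eq:zside} and $|\mathcal I|=o(n)$, the vector $q$ satisfies the hypothesis of Lemma~\ref{lem:stable}(i). The map $s$ is increasing and Lipschitz in the $\ell^1$ norm, so~\eqref{eq:uside} yields $\sum_i(\bar s_i-s_i(q^*))_+=o(n)$. The first claim follows from~\eqref{eq:signfix}, \eqref{eq:zside} and the H\"older continuity of $\Phi(-\sqrt s)$. The second follows from Lemma~\ref{lem:stable}(ii). \hfill$\Box$

\subsection{The spectral gap}

Changing the sign of a row of $S$ changes the sign of the corresponding output of either algorithm, and the vectors $z_iS_i$ follow~\eqref{eq:model} with all labels equal to one. We therefore take $z=\one$ from now on, unless stated otherwise. Write $S=\Theta+W$, where $\Theta$ has rows $(L_iu)^\top$ and $W$ has rows $(L_i^{1/2}w_i)^\top$. The case $\theta<1$ of the next lemma is needed only for Theorem~\ref{th:adapt}.

\begin{lemma}\label{lem:gap}
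Let the conditions of Theorem~\ref{th:spec} hold, fix $\theta\in(0,1]$, and let $S_\theta=\sqrt\theta\,\Theta+W$. Put $E=ee^\top$ if $\theta=1$ and $E=0$ otherwise. There is $c>0$ such that, with probability tending to one,
\[
S_\theta(I+L)^{-1}S_\theta^\top\preceq D+E-cI.
\]
The constant can be chosen uniformly for $\theta$ bounded away from one.
\end{lemma}

\begin{proof}
Define $N(q)=\diag(1/(1-q_i))-\theta K^{M(q)}+E$. The formulas for $M,s,N$ make sense for all $q$ in a small sup-norm neighborhood of $r$, even if $q$ has negative entries. Lemma~\ref{lem:super}(iii) gives $N(r)\succeq cI$ if $\theta=1$, and $N(r)\succeq(1-\theta)I$ otherwise. By~\eqref{eq:KX} and $1-r_i\ge1/(1+C_0)$, we have $N(q)\succeq cI$ on such a neighborhood of fixed radius.

Choose small constants $0<\eta\ll h$ so that $q'=(1-h)r$ and $q=q'-\eta\one$ lie in this neighborhood. By concavity,
\[
s_i(q')\ge(1-h)s_i(r)=\frac{q_i'}{1-r_i}\ge\frac{q_i'}{1-q_i'}+h(1-h)r_i^2.
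\]
Passing from $q'$ to $q$ lowers $s_i$ by at most $C\eta a_i$, and lowers $q_i/(1-q_i)$ by at least $\eta/2$. Thus, for $\eta/h$ small enough,
\begin{equation}\label{eq:strict}
s_i(q)-\frac{q_i}{1-q_i}\ge cha_i^2-C\eta a_i+\frac\eta2\ge\frac\eta4.
\end{equation}

Apply~\eqref{eq:free} with
\[
X=\begin{pmatrix}-D-E+\frac\eta4I&S_\theta\\S_\theta^\top&-I-L\end{pmatrix},\qquad G=\begin{pmatrix}G_1&0\\0&M(q)\end{pmatrix},\qquad G_1=N(q)^{-1}.
\]
Here $\sigma\le C$. Also $v^2\le C\delta$, since for any vectors $v_i$ the variance of $\sum_iv_i^\top(S_\theta)_i$ is at most
\[
\sum_iv_i^\top L_iv_i+\Big|\sum_iL_iv_i\Big|^2\le(1+C_0)\delta\sum_i|v_i|^2.
\]
So the last term in~\eqref{eq:free} is $o(1)$ for $t=\delta^{-1/4}$. The matrix $\E[\tilde XG\tilde X]$ is block diagonal, with blocks
\[
\diag(a-s(q))+\theta K^{M(q)}\qquad\text{and}\qquad\sum_i(G_1)_{ii}L_i+\theta\sum_{i,j}(G_1)_{ij}L_iL_j.
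\]
The first block of $\E X+G^{-1}+\E[\tilde XG\tilde X]$ is therefore diagonal, with entries $q_i/(1-q_i)-s_i(q)+\eta/4$. These are nonpositive by~\eqref{eq:strict}.

For the second block, note that
\[
G_1=\diag(\one-q)\big\{I+(\theta K^{M(q)}-E)G_1\big\}.
\]
The rows of $\theta K^{M(q)}-E$ have Euclidean norm $O(\sqrt\delta+n^{-1/2})$, by~\eqref{eq:KX} and Lemma~\ref{lem:super}(i). Hence $(G_1)_{ii}=1-q_i+o(1)$ uniformly in $i$. Moreover $\|\sum_{i,j}(G_1)_{ij}L_iL_j\|\le\|G_1\|\,\|\sum_iL_i^2\|\le C\delta$. Up to $o(1)$ in operator norm, the second block is
\[
-I-L+\{I+L(q)\}+L(\one-q)=0.
\]
Thus $\lambda_{\max}(X)\le o(1)$ with probability tending to one. Taking a Schur complement proves the lemma with $c=\eta/8$.
\end{proof}

\subsection{Distribution of the message passing iterates}

We study~\eqref{eq:amp} from an artificial starting point. Write $M_t,Q_t,s^t$ for $M(q^t),Q(q^t),s(q^t)$. With a new standard Gaussian vector $w_0$, set
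\begin{equation}\label{eq:oracle}
q^0=r,\qquad g^{-1}=0,\qquad m^0=Q_0u+(Q_0M_0)^{1/2}w_0.
\end{equation}
Each step is of one of two kinds, fixed in advance. A \emph{nonlinear} step has $f^t=\tanh$ and $q^{t+1}=\psi(s^t)$. A \emph{linear} step has $f_i^t(x)=x/(1+s_i^t)$ and $q^{t+1}=\psi_0(s^t)$. In both cases $X\sim N(s_i^t,s_i^t)$ satisfies
\begin{equation}\label{eq:nishi}
\E f_i^t(X)=\E f_i^t(X)^2=q_i^{t+1},\qquad\E(f_i^t)'(X)=1-q_i^{t+1}.
\end{equation}
For random vectors, $U\approx V$ means $\E|U-V|^2=o(n)$. Constants in this subsection may depend on $t$.

Let $v_i^t$ be the projection of $L_i^{1/2}\E_im^t$ onto the centered ball of radius $\sqrt{C_0}$. It does not depend on $w_i$. Define
\[
\tilde x_i^t=s_i^t+w_i^\top v_i^t,\qquad\tilde g^t=f^t(\tilde x^t).
\]

\begin{lemma}\label{lem:se}
For every fixed $t\ge0$:
\begin{enumerate}
\item[(a)] $\Theta m^t\approx s^t$ and $(|L_i^{1/2}m^t|)_i\approx\sqrt{s^t}$;
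\item[(b)] $\sum_i\E|v_i^t-L_i^{1/2}m^t|^2=o(n)$ and $x^t\approx\tilde x^t$;
\item[(c)] $m^{t+1}\approx Q_{t+1}u+M_{t+1}\cW(\tilde g^t)$;
\item[(d)] $\sum_i\chi_i(x_i^t)=\sum_i\E\chi_i(s_i^t+\sqrt{s_i^t}Z)+o_\mpr(n)$ for deterministic, uniformly Lipschitz functions $\chi_i$, and for uniformly bounded multiples of $x^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 0:} \textit{A priori bounds.}
Let $R_u=1+\max_i|L_i^{1/2}u|$ and $R=R_u+\|W\|$. All moments of $R$ are bounded. For $R_u$ this follows from Gaussian concentration and $\delta\log n\to0$. For $\|W\|$ it follows from~\eqref{eq:free} with $G=I$. By~\eqref{eq:basic}, $\|\Theta\|^2\le C_0R_u^2$, and clearly $\|\Theta\|_F^2\le n\delta R_u^2$.

Write $C_R$ for any polynomial in $R$. Every iterate has norm at most $C_R|m^0|$. Since $\tr Q_0\le C_0n$, all moments of $|m^0|/\sqrt n$ are bounded. The entries of $\tilde x^t$ also have bounded moments. By H\"older's inequality, a relation $\approx$ between such vectors survives multiplication by a matrix of norm at most $C_R$.

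The iterates are functions of $m^0$ and $y_i=L_i^{1/2}u+w_i$, since $S_i=L_i^{1/2}y_i$. A perturbation of the $y_i$ enters step $k$ through
\[
\sum_ig_i^kL_i^{1/2}dy_i\qquad\text{and}\qquad(dy_i^\top L_i^{1/2}m^k)_i,
\]
and is then propagated by linear maps of norm at most $C_R$. Put $h_i^2=\sum_{0\le k<t}\{(g_i^k)^2+|L_i^{1/2}m^k|^2\}$. For any index set $\mathcal I$, the Jacobian $\partial_{\mathcal I}$ of $(m^t,g^{t-1})$ in $(y_i)_{i\in\mathcal I}$ therefore satisfies
\begin{equation}\label{eq:jac}
\|\partial_{\mathcal I}\|\le C_R\max_{i\in\mathcal I}h_i,\qquad\|\partial_{\mathcal I}\|_F^2\le C_R\sum_{i\in\mathcal I}h_i^2\le C_R|m^0|^2.
\end{equation}
The Jacobian in $m^0$ has norm at most $C_R$.

Projection onto a ball is a contraction, so $\|\partial_wv_i^t\|_F^2\le\E_i\|L_i^{1/2}\partial_wm^t\|_F^2$. Also $\E_i|\partial_w\tilde x_i^t|^2=|v_i^t|^2+\|\partial_wv_i^t\|_F^2$. With~\eqref{eq:basic} and~\eqref{eq:jac} this gives
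\begin{equation}\label{eq:sob}
\E\,C_R\big\{\|\partial_wm^t\|_F^2+\|\partial_wg^{t-1}\|_F^2\big\}+\E\,R_u^2\Big\{\|\partial_w\tilde x^t\|_F^2+\sum_i\|\partial_wv_i^t\|_F^2\Big\}\le Cn.
\end{equation}
We now argue by induction, assuming (a)--(c) at all times before $t$. We drop the index $t$ where possible.

\medskip\noindent\textbf{Step 1:} \textit{Proof of (a).}
We first show that
\begin{equation}\label{eq:means}
\|\E\,mm^\top-Q\|_*=o(n),\qquad|\E\,\Theta m-s|^2=o(n).
\end{equation}
For $t=0$ both quantities vanish. Let $t\ge1$. Parts (a) and (b) at time $t-1$ give $(|v_i^{t-1}|)_i\approx\sqrt{s^{t-1}}$. So $\sum_i|\E(\tilde g_i^{t-1})^2-q_i^t|=o(n)$ by~\eqref{eq:nishi}. By (c) at time $t-1$, we have $m\approx m':=Qu+M\cW(\tilde g^{t-1})$. Lemma~\ref{lem:gauss} and~\eqref{eq:sob} show that $\E\,m'm'^\top$ equals $Q^2+ML(q^t)M=Q$ up to $o(n)$ in nuclear norm, and that $\E\,u^\top L_im'=s_i$. Finally $\{\E\,u^\top L_i(m-m')\}^2\le a_i\E|L_i^{1/2}(m-m')|^2$. This proves~\eqref{eq:means}.

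Next we bound the variances. By the induction hypothesis, $h\approx h'$ for a vector $h'$ whose entries have bounded fourth moments. Hence $\E\sum_ih_i^2\,1\{h_i>\delta^{-1/4}\}=o(n)$, and by H\"older's inequality the same holds with an extra factor $C_R$.

The linear map $(u,w_0,\dots,w_n)\mapsto(m^0,y_1,\dots,y_n)$ has bounded norm. Split the indices in~\eqref{eq:jac} according to whether $h_i\le\delta^{-1/4}$. The Jacobian of $m$ in all Gaussian variables is then $P_1+P_2$, where
\[
\|P_1\|^2\le C_R\delta^{-1/2},\qquad\E\,C_R\|P_2\|_F^2=o(n).
\]
The Poincar\'e inequality gives
\begin{align*}
\sum_i\Var|L_i^{1/2}m|&\le2n\delta\,\E\|P_1\|^2+2C_0\E\|P_2\|_F^2=o(n),\\
\sum_i\Var(u^\top L_im)&\le C\,\E\big\{\|\Theta\|_F^2\|P_1\|^2+\|\Theta\|^2\|P_2\|_F^2+\delta|m|^2\big\}=o(n).
\end{align*}
Together with~\eqref{eq:means} and~\eqref{eq:basic}, this proves (a).

\medskip\noindent\textbf{Step 2:} \textit{Proof of (b).}
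The Poincar\'e inequality in $w_i$ and~\eqref{eq:sob} give $\sum_i\E|L_i^{1/2}(m-\E_im)|^2\le C\delta n$. Since $s_i\le C_0$, part (a) yields the first claim. In view of (a), it remains to prove $\varphi\approx0$, where
\[
\varphi_i=w_i^\top(L_i^{1/2}m-v_i)-(a_i-s_i)g_i^{t-1}.
\]
Put $\omega_i=\tr(L_i^{1/2}\partial_im)$. By~\eqref{eq:div} in the variable $w_i$,
\[
\sum_i\E\{w_i^\top(L_i^{1/2}m-v_i)-\omega_i\}^2\le\sum_i\E|L_i^{1/2}m-v_i|^2+\delta\,\E\|\partial_wm\|_F^2=o(n).
\]
Hence $\varphi\approx\omega-(a-s)g^{t-1}$. For $t=0$ the right side is zero.

For $t\ge1$ we test this relation against $\varphi$ itself. We have $\varphi=Wm-(\tilde x-s)-(a-s)g^{t-1}$, so~\eqref{eq:sob} gives $\E|\varphi|^2+\E\|\partial_w\varphi\|_F^2\le Cn$. Then $\E|\cW(\varphi)|^2\le Cn$ by Lemma~\ref{lem:gauss}(ii). Use, in turn, Lemma~\ref{lem:gauss}(i), part (c) at time $t-1$, and Lemma~\ref{lem:gauss}(ii):
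\[
\E\,\varphi^\top\omega=\E\,\cW(\varphi)^\top m=\E\,\cW(\varphi)^\top M\cW(\tilde g^{t-1})+o(n)=\sum_i\tr(L_iM)\,\E[\varphi_i\tilde g_i^{t-1}]+o(n).
\]
Now $\tr(L_iM)=a_i-s_i$ and $\tilde g^{t-1}\approx g^{t-1}$. Therefore
\[
\E|\varphi|^2=\E\,\varphi^\top\{\omega-(a-s)g^{t-1}\}+o(n)=o(n).
\]

\medskip\noindent\textbf{Step 3:} \textit{Proof of (c).}
By (b), and because $\nabla_i\tilde g_i=f_i'(\tilde x_i)v_i$,
\[
S^\top g\approx S^\top\tilde g=\cW(\tilde g)+\sum_iU_i,\qquad U_i=\tilde g_iL_iu+f_i'(\tilde x_i)L_i^{1/2}v_i.
\]
The vectors $v_i$ and the first two derivatives of $f_i$ are bounded. So~\eqref{eq:sob} gives $\sum_i\E\|\partial_wU_i\|_F^2\le C\delta n$. Lemma~\ref{lem:gauss}(iii), applied to $U_i-\E_iU_i$, shows that $\sum_iU_i\approx\sum_i\E_iU_i$.

Under $\E_i$ the variable $\tilde x_i$ is $N(s_i,|v_i|^2)$. By~\eqref{eq:nishi},
\[
|\E_i\tilde g_i-q_i^{t+1}|+|\E_if_i'(\tilde x_i)-(1-q_i^{t+1})|\le C\big||v_i|-\sqrt{s_i}\big|.
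\]
With (a), (b) and~\eqref{eq:basic} this gives $\sum_i\E_iU_i\approx L(q^{t+1})u+L(\one-q^{t+1})m$. Substituting into~\eqref{eq:amp} proves (c).

\medskip\noindent\textbf{Step 4:} \textit{Proof of (d).}
By (b) we may replace $x$ by $\tilde x$. For Lipschitz $\chi_i$, Lemma~\ref{lem:gauss}(iii) and~\eqref{eq:sob} give
\[
\sum_i\{\chi_i(\tilde x_i)-\E_i\chi_i(\tilde x_i)\}=O_\mpr(\sqrt n).
\]
The claim follows from $(|v_i|)_i\approx\sqrt s$. Squares are handled by truncation, since the $\tilde x_i$ have bounded fourth moments.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:spec} and~\ref{th:amp}}

\noindent\textbf{Step 1:} \textit{The linear iteration converges.}
Start from~\eqref{eq:oracle} and use linear steps only. Then $q^t=r$ and $f_i^t(x)=(1-r_i)x$ for all $t$. Write $M,J,s$ for the values at $r$, and put $d^t=\E(\tilde g^t-\tilde g^{t-1})^2\in\R^n$ for $t\ge1$. Lemmas~\ref{lem:se}(c) and~\ref{lem:gauss}(ii) give
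\begin{equation}\label{eq:incr}
\big\|\E(m^{t+1}-m^t)(m^{t+1}-m^t)^\top-ML(d^t)M\big\|_*=o(n).
\end{equation}
Since $d_i^{t+1}=(1-r_i)^2\E|v_i^{t+1}-v_i^t|^2$, Lemma~\ref{lem:se}(b) yields
\[
\sum_i\big|d_i^{t+1}-(1-r_i)^2(Jd^t)_i\big|=o(n).
\]
Let $\pi=r/(\one-r)^2$, so that $ca\le s\le\pi\le Ca$. By Lemma~\ref{lem:super}(ii),
\[
\pi^\top d^{t+1}=r^\top Jd^t+o(n)\le(1-c)\,\pi^\top d^t+o(n).
\]
Both $\E|m^{t+1}-m^t|^2$ and $\E|g^{t+1}-g^t|^2$ are at most $Ca^\top d^t+o(n)$, by~\eqref{eq:incr} and the bound on the row sums of $J$. The constants here do not depend on $t$. Therefore
\begin{equation}\label{eq:cauchy}
\limsup_n\frac1n\E\big\{|m^{t+1}-m^t|^2+|g^{t+1}-g^t|^2\big\}\le C(1-c)^t.
\end{equation}

\medskip\noindent\textbf{Step 2:} \textit{Its limit is the leading eigenvector.}
Write $U\simeq V$ if $\lim_{T\to\infty}\limsup_n\mpr(|U-V|>\epsilon\sqrt n)=0$ for every $\epsilon>0$. For linear steps, \eqref{eq:amp} can be rewritten as
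\begin{align*}
Dg^T&=Sm^T+(a-s)(g^T-g^{T-1}),\\
(I+L)m^T&=S^\top g^T-M^{-1}(m^{T+1}-m^T).
\end{align*}
By~\eqref{eq:cauchy}, the vector $y=D^{1/2}g^T$ satisfies $Hy\simeq y$. Lemma~\ref{lem:se}(d) gives $|y|^2=\nu+o_\mpr(n)$, and $\nu\asymp n$. So $H$ has an eigenvalue $1+o_\mpr(1)$.

Lemma~\ref{lem:gap} with $\theta=1$ gives $\lambda_2(H)\le1-c$ with probability tending to one, because $E$ has rank one and $D$ is bounded. This proves Theorem~\ref{th:spec}(i). It also shows that $y\simeq\sigma\sqrt\nu\,\hat y$ for a random sign $\sigma$. Consequently
\begin{equation}\label{eq:link}
\sigma\hat g\simeq g^T\simeq g^{T-1},\qquad\sigma\hat m\simeq m^T.
\end{equation}

Now continue the artificial iteration with nonlinear steps from time $T$ on. Denote the vector $x^t$ of Algorithm~\ref{alg:amp} by $\hat x^t$, and let $q^t$ again be the sequence of that algorithm. The same odd map sends $(\hat g,\hat m)$ to $\hat x^t$ and $(g^{T-1},m^T)$ to $x^{T+t}$. Its Lipschitz constant is $O_\mpr(1)$ and does not depend on $T$. So $\sigma\hat x^t\simeq x^{T+t}$, and $x^{T+t}$ satisfies Lemma~\ref{lem:se}(d) with parameter $s(q^t)$. Likewise $\sigma(\one+s)\hat g\simeq x^T$, which has parameter $s(r)$. The vector $(\one+s)\hat g$ has the same signs as $\hat y$.

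\medskip\noindent\textbf{Step 3:} \textit{Counting errors.}
Since $\psi\ge\psi_0$, we have $r\le q^t\le q^*$. Fix $\epsilon\in(0,1)$. Individuals with $a_i>\epsilon$ have $s_i(q^t)\ge c\epsilon$. Approximate the indicator of a half-line from above and below by Lipschitz functions. Step~2 then shows that, after the global sign is fixed, the number of errors among these individuals is
\[
\sum_{i:\,a_i>\epsilon}\Phi\big(-\sqrt{s_i(q^t)}\big)+o_\mpr(n).
\]
The same holds for $\hat z^{\rm sp}$ with $r$ in place of $q^t$.

For the other individuals, return to random labels. Given $(u,S)$, the labels are independent with means $\tanh(S_i^\top u)$, and $\E|S_i^\top u|\le a_i+\sqrt{a_i}$. Every procedure therefore satisfies
\[
\E\Big|\sum_{i:\,a_i\le\epsilon}\hat z_iz_i\Big|\le2n\sqrt\epsilon+\sqrt n.
\]
So for either global sign it errs on half of these individuals, up to a term with expectation $O(n\sqrt\epsilon+\sqrt n)$. For them also $\Phi(-\sqrt{s_i(q^t)})=1/2+O(\sqrt\epsilon)$.

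Letting $\epsilon\to0$ and using $\cR\le1/2$ proves the formulas for $\err(\hat z^{\rm sp})$ and $\err(\hat z^t)$. The bound $\cR(r)\le1/2-c$ follows from Lemma~\ref{lem:super}(i).

\medskip\noindent\textbf{Step 4:} \textit{Convergence to the optimum.}
Lemma~\ref{lem:super}(i) gives $q^0\ge\theta_0q^*$ for a constant $\theta_0\in(0,1)$. Suppose that $q^t\ge\theta_tq^*$. Lemma~\ref{lem:super}(ii) and concavity of $\psi$ give $q^{t+1}\ge\theta_{t+1}q^*$, where $\theta_{t+1}=\theta_t\{1+c(1-\theta_t)\}\le1$. Then $1-\theta_{t+1}\le(1-c\theta_0)(1-\theta_t)$. Since $\theta_ts(q^*)\le s(q^t)\le s(q^*)$, we obtain $0\le\cR(q^t)-\cR(q^*)\le Ce^{-ct}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:adapt}}

\noindent\textbf{Step 1:} \textit{Stability.}
Suppose that $S$ is changed by $o_\mpr(1)$ in operator norm and that all $L_i$ are multiplied by $\theta=1+o_\mpr(1)$. Then $H$ changes by $o_\mpr(1)$. By Theorem~\ref{th:spec}(i), so does $\hat y$, up to sign.

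Let $r^\theta$ be the new value of $r$ and put $h=|\theta-1|$. The new map $s$ is $q\mapsto\theta s(\theta q)$, which is at least $(1-h)^2s(q)$. By Lemma~\ref{lem:super}(ii), its value at $(1-Ch)r$ is at least $(1-Ch)s(r)$ for large $C$ and small $h$. Concavity of $\psi_0$ then gives $r^\theta\ge(1-Ch)r$. Exchanging the roles of the two models gives $r\ge(1-Ch)r^\theta$.

So $r$, and with it each $q^t$, changes by $o_\mpr(1)$ in sup norm. Hence $\hat g$ and each $\hat x^t$ change by $o_\mpr(\sqrt n)$, up to a common sign. Step~3 of the preceding proof applies unchanged. It remains to show that the two replacements are perturbations of this kind.

\medskip\noindent\textbf{Step 2:} \textit{The midpoint.}
Take random labels. Using $\tilde b$ replaces $S_i$ by
\[
z_iL_iu+\tilde W_i-L_iL^{-1}L(z)u,\qquad\tilde W_i=L_i^{1/2}w_i-L_iL^{-1}\sum_jL_j^{1/2}w_j-L_i\Gamma^{-1/2}\zeta.
\]
The vector $\Gamma^{-1/2}\zeta$ has covariance $L^{-1}$. A direct calculation then shows that the $\tilde W_i$ are independent $N(0,L_i)$ vectors, independent of $(z,u)$. So the first two terms follow~\eqref{eq:model} exactly.

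By~\eqref{eq:basic}, the matrix formed by the third term has norm at most $\sqrt{C_0}\max_i|L_i^{1/2}L^{-1}L(z)u|$. Gaussian concentration given $z$ shows that this is $O_\mpr(\|L(z)\|)$. The matrix Khintchine inequality \citep[Theorem~4.1.1]{Tro} gives
\[
\E\|L(z)\|\le\Big\{2\Big\|\sum_iL_i^2\Big\|\log(2p)\Big\}^{1/2}\le\{2C_0\delta\log(2p)\}^{1/2}\to0.
\]

\medskip\noindent\textbf{Step 3:} \textit{The scale.}
Let $\lambda(\theta)=\lambda_1(H(\theta\gamma))$. On bounded intervals this function has Lipschitz constant $O_\mpr(1)$, and by Step~2 the use of $\tilde b$ changes it uniformly by $o_\mpr(1)$. So we may take $b$ known.

Let $\theta>1$. The matrices $\theta L_i$ satisfy the conditions of Theorem~\ref{th:spec}. With $z=\one$, the rescaled data are
\[
\sqrt\theta\,S_i=\theta^{-1/2}(\theta L_i)u+(\theta L_i)^{1/2}w_i.
\]
Lemma~\ref{lem:gap} therefore applies with $1/\theta$ in place of $\theta$. Using it on a finite grid shows that, for each $\epsilon>0$, with probability tending to one $\lambda(\theta)<1$ for all $\theta\in[1+\epsilon,\gamma_+/\gamma]$.

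Now let $\theta=1-h<1$. The variational formula for the largest singular value gives
\[
\lambda(\theta)\ge\frac{(1-h)(\hat g^\top S\hat m)^2}{\big(\hat g^\top D\hat g-h\sum_ia_i\hat g_i^2\big)\big(\hat m^\top(I+L)\hat m-h\,\hat m^\top L\hat m\big)},
\]
where $\hat g$ and $\hat m$ are computed at the true scale. We have $\hat g^\top D\hat g=\nu$ and $\hat g^\top S\hat m=\hat m^\top(I+L)\hat m=\lambda_1(H)\nu$. By~\eqref{eq:link} and Lemma~\ref{lem:se}(a),(d),
\[
\lambda(1-h)\ge\frac{1-h}{(1-h\alpha)(1-h\beta)}+o_\mpr(1),\qquad\alpha=\frac{a^\top r}\nu,\quad\beta=\frac{\one^\top s(r)}\nu.
\]
Since $s_i(r)=r_i+r_is_i(r)$, we have $\alpha,\beta\le1$ and $\alpha+\beta=1+r^\top s(r)/\nu\ge1+c$. So for every small fixed $h>0$, $\lambda(1-h)>1$ with probability tending to one. The two bounds give $\hat\gamma/\gamma\to1$ in probability. \hfill$\Box$

\end{document}
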